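\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{\textsc{Theorem}}
\newtheorem{lemma}{\textsc{Lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\out}{\mathrm{out}}

\title{Depth Cannot Be Reconciled Away: Exponential Lower Bounds for Unified Representations of Shallow and Deep Learning Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{reconciled polynomial machine} writes every model on $n$ binary features as the inner product of a function of the features and a function of the weights, in dimension $2^n$. We ask whether such a unified representation becomes small when the inner product is replaced by a network of bounded depth, and we prove that it does not. For every $k$, representing the polynomial-size networks with $k+3$ hidden layers at depth $k$, to any desired accuracy, requires size $2^{n/2}/\mathrm{poly}(n)$. The feature function and the weight function are arbitrary, and the shallow side may use any o-minimal activations. The deep side may use any transcendental activation, such as sigmoid, softplus or GELU. On real features, $k+1$ hidden layers already force an exponential bound. The same method separates every two adjacent depths of ordinary networks on binary features, for every o-minimal, piecewise analytic, transcendental activation.
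\end{abstract}

\section{Introduction}

A learning model is a mapping $f(x;w)$ from features $x$ and weights $w$ to a real prediction. Linear models, factorization machines (FM) \cite{R10}, multi-view machines (MVM) \cite{CZLY16} and neural networks define this mapping in very different ways, and one would like to know which of the differences are essential. Zhang, Cui and Gouza \cite{ZCG18} proposed to compare them in a common form. On $\{0,1\}^n$, each is a \textit{reconciled polynomial machine}
\begin{equation}\label{eq:rpm}
f(x;w)=\psi(w)^\top\kappa(x),
\end{equation}
with a \textit{feature kernel function} $\kappa$ and a \textit{variable reconciling function} $\psi$. These two functions absorb all the depth of the model. The price is their dimension, which is $2^n$ for neural networks.

An inner product is only the simplest way to combine $\psi(w)$ and $\kappa(x)$. One can also feed them to a network, as in models that pair a feature encoder with generated weights. This raises the question whether an \emph{efficient} unified representation exists. Is there a fixed depth at which every deep model can be represented in polynomial size, if we may choose the features, the parameterization and the activations freely?

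In this paper, we show that no fixed depth suffices. At every fixed depth the size must be at least $2^{n/2}/\mathrm{poly}(n)$, so \eqref{eq:rpm} is optimal up to roughly a square (Theorem~\ref{theo:main}). On real features, removing a single layer costs exponential size (Theorem~\ref{theo:real}). We also obtain the advantage of depth on binary features that \cite{ZCG18} sought, between any two adjacent depths (Theorem~\ref{theo:adjacent}).

The usual depth separations fix the input representation and exhibit a hard function \cite{ES16,T16,LTR17,RT18}. Safran \cite{S26} recently proved an exponential $L_2$ hierarchy across all adjacent depths for ReLU networks on real inputs. On binary inputs, Krishnan and Mossel \cite{KM26} gave a real-valued function of ReLU depth $n+1$ whose exact computation by ReLU networks of constant depth needs exponential width. Results of this form cannot answer our question, because any one function can be made a coordinate of $\kappa$. Lower bounds that allow an arbitrary $\kappa$ are known for the inner product \cite{B93,YS19,KMS20}. We know of no earlier one at every constant depth. The Boolean counterpart, circuits with free preprocessing of both halves of the input, is a long-standing problem \cite{PRS88,FIKK20}.

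As in \cite{ZCG18,LTR17,RT18}, the size is fixed while the error tends to zero. Our proofs give no explicit value for the error that a small machine must make, and they imply no Boolean circuit lower bound. Separations at moderate accuracy face known barriers \cite{VS20}.

\section{Unified Model Representation of Bounded Depth}\label{sec:representation}

A \textit{reconciled machine} on a set $\X$ is a directed acyclic multigraph with one source and one output node. The other nodes are \textit{hidden units}. The edges are numbered $1,\dots,s$, and $s$ is the \textit{size}. Edge $j$ carries a variable $\theta_j$ and a fixed, arbitrary function $\kappa_j:\X\to\R$. Hidden unit $\nu$ carries a fixed activation $\tau_\nu:\R\to\R$. The source has value $y=1$, and
\begin{equation}\label{eq:machine}
z_\nu=\sum_{j:\,\mu\to\nu}\theta_j\,\kappa_j(x)\,y_\mu,\qquad y_\nu=\tau_\nu(z_\nu),\qquad F(x;\theta)=z_{\out}.
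\end{equation}
The \textit{layer} of a hidden unit is the largest number of hidden units on a path ending at it. The source has layer $0$, and the \textit{depth} is the largest layer. Depth $0$ gives \eqref{eq:rpm}. A product or quotient of two values, or a softmax, costs a bounded number of layers.

The machine \textit{represents} a class $\mathcal G$ of functions on $\X$ if, for every $g\in\mathcal G$ and $\epsilon>0$, some $\theta$ satisfies $\sup_x|F(x;\theta)-g(x)|<\epsilon$. The reconciling function is the map $(g,\epsilon)\mapsto\theta$. It need not be continuous, bounded or computable.

Throughout, the activations of a machine are \textit{tame}: they are definable, with real parameters, in one o-minimal expansion of the real field \cite{vdD98}. Thresholds, ReLU, splines, rational functions, $\exp$, $\log$, sigmoid, softplus and GELU are allowed together \cite{Sp99}. Some such condition is necessary. If the values $\kappa(x)$ are linearly independent over $\Q$, then $\theta_2\sin(\theta_1\kappa(x))$ approximates every function on a finite set, by Kronecker's theorem.

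A \textit{$\sigma$-network} is a machine in which every activation is $\sigma$ and every $\kappa_j$ is $1$ or an input coordinate. Skip connections are allowed. We write $\N_\sigma(K,W)$ for the functions computed by the usual fully connected network with $K$ hidden layers of width $W$ and an affine output. We call $\sigma$ \textit{transcendental} if, on some open interval, it is analytic and satisfies no nonzero polynomial equation $R(z,\sigma(z))=0$. Examples are sigmoid, tanh, arctan, softplus, ELU, SiLU and GELU.

\subsection{Approximation and Derivative Analysis}

We use three standard facts about o-minimal structures \cite{vdD98}.
\begin{enumerate}
\item The boundary of a definable set is null. For each $t$, a definable function is $C^t$ outside a closed null set, which is finite for functions of one variable.
\item In a definable family of subsets of $\R$, the number of connected components is bounded.
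\item From a definable family of nonempty sets, one can choose elements definably.
\end{enumerate}
They allow us to differentiate an approximation even when its variables diverge. Lemmas~\ref{lemma:derivative}--\ref{lemma:realize} are proved in the Appendix.

\begin{lemma}\label{lemma:derivative}
Let $E_1,E_2,\dots$ be members of one definable family of real functions on a cube. If $E_i\to0$ in measure, then each fixed partial derivative of $E_i$, of any order, tends to $0$ in measure.
\end{lemma}

Given finitely many such sequences and an order, we can therefore choose points $u_i$ at which all their derivatives up to that order tend to $0$. Each $u_i$ can avoid any prescribed null set.

We also use the classical way to obtain powers from an activation \cite{P99}. If $\sigma$ is analytic and non-polynomial on an interval, then for each $t$ some point $z_t$ of the interval has $\sigma^{(t)}(z_t)\ne0$. Uniformly for bounded $z$,
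\begin{equation}\label{eq:power}
z^t=\lim_{h\to0}\frac{1}{h^t\sigma^{(t)}(z_t)}\sum_{i=0}^t(-1)^{t-i}\binom ti\,\sigma(z_t+ihz).
\end{equation}

\section{Classic Model Representation Analysis}\label{sec:classic}

We first compare factorized models with shallow networks, in both directions. Each comparison introduces an idea needed later.

\subsection{Algebraic Model Representation Analysis}

In FM, MVM, tensor networks and ReLU networks of any depth, the output at each input is a semialgebraic function of the variables. We call such models \textit{algebraic}.

Let $\sigma$ be transcendental, as witnessed by the interval $(z_0-\delta,z_0+\delta)$. Put $\pi(z)=\prod_{j=1}^n(1-z/j)$ and
\begin{equation}\label{eq:phi}
\phi_x(c,w,w_0)=\sigma\big(z_0+c\,\pi(w^\top x+w_0)\big),\qquad x\in\{0,1\}^n.
\end{equation}
These functions are analytic on the open set $U$ where $|c\,\pi(w^\top x+w_0)|<\delta$ for all $x$. This set is connected, since $c$ can be shrunk to $0$. By \eqref{eq:power}, for each point of $U$ the function $x\mapsto\phi_x$ lies in the closure of $\N_\sigma(2,(n+1)^2)$.

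\begin{theo}\label{theo:independent}
The $2^n$ functions $\phi_x$ are algebraically independent over $\R$. Consequently, an algebraic model that approximates every member of $\N_\sigma(2,(n+1)^2)$ on $\{0,1\}^n$ to any accuracy has at least $2^n$ variables.
\end{theo}

\begin{proof}
Suppose there is a relation, and take one of least total degree. Let $\phi_{x^*}$ occur in it, and write it as $\sum_jR_j\phi_{x^*}^j=0$, where the $R_j$ are polynomials in the other $\phi_x$. By minimality, the leading $R_j$ is not the zero function on $U$.

Choose $(w^*,w_0^*)$ so that $w^{*\top}x+w_0^*$ is the Hamming distance from $x$ to $x^*$. There, $\pi$ takes the value $1$ for $x^*$ and $0$ for every other $x$. Expand in $\zeta=(w,w_0)-(w^*,w_0^*)$, with coefficients that are functions of $c$. The constant coefficient of $\phi_{x^*}$ is $\sigma(z_0+c)$. For $x\ne x^*$, every coefficient of $\phi_x$ is a polynomial in $c$, so the same holds for each $R_j$.

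The expansions of the $R_j$ are not all zero, because $U$ is connected. Take a monomial in $\zeta$ of least degree that occurs in one of them, and let $r_j(c)$ be its coefficient in $R_j$. Its coefficient in the relation gives $\sum_jr_j(c)\sigma(z_0+c)^j=0$, a contradiction.

Finally, the output vectors of an algebraic model with fewer than $2^n$ variables form a semialgebraic set of dimension less than $2^n$. That set and its closure lie in the zero set of a nonzero polynomial.
\end{proof}

We will use independence in the following form.
\begin{quote}
$(\ast)$ Let finitely many analytic functions on a connected open set be algebraically independent over $\R$, and let $\K\subset\R$ be a countable field. Then their values at almost every $r$-tuple of points are jointly algebraically independent over $\K$.
\end{quote}
Indeed, each of the countably many nonzero polynomials over $\K$ gives a nonzero analytic function of the $r$-tuple, whose zero set is null.

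\subsection{Multi-View Machine Representation Analysis}

The argument for depth in \cite{ZCG18} rests on the hardness of $\prod_ix_i$ for one hidden layer \cite{LTR17}. On binary features this product is a conjunction, which one sigmoid approximates. A product of learned factors, however, is hard. Split $n=mb$ bits into categorical fields $x^{(1)},\dots,x^{(m)}$ of $b$ bits each. The rank-one MVM on these fields is $\prod_{i=1}^mu_{i,x^{(i)}}$, with $m2^b$ variables $u$.

\begin{theo}\label{theo:mvm}
Let a network read the $n$ bits and have one hidden layer of $W$ neurons with any tame activations. If it represents the rank-one MVM, then $W\ge(2^n-1)/\big((m+1)(eb)^m\big)$.
\end{theo}

For $b=\log_2n+O(1)$, the MVM has $O(n^2)$ variables and the bound is $2^{n-o(n)}$.

\begin{proof}
Choose weights with error less than $\epsilon$ as a definable function of $(u,\epsilon)$, and take $\epsilon=1/i$. By Lemma~\ref{lemma:derivative}, choose points $u_i$ at which the derivatives of order $m$ of all $2^n$ errors tend to $0$. We may also require that, near $u_i$, the weights are $C^m$, and each neuron input either is constant or avoids the points where its activation is not $C^m$.

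Up to order $m$ in $u-u_i$, a neuron then has the form $\sum_{t\le m}c_t(x)L(x,u)^t$, with $L$ affine in $x$. So every Taylor coefficient of order $m$ of the output, as a function of $x$, lies in the span of $1$ and the products of the $c_t(x)$ with multilinear monomials of degree at most $m$. This span has dimension at most $1+W(m+1)(en/m)^m$. The coefficients of order $m$ of the MVM include the indicators of all $2^n$ inputs. Rank is lower semicontinuous, so the span has dimension $2^n$ for large $i$.
\end{proof}

\section{Deep Model Representation Analysis}\label{sec:deep}

We now state the main results. In each of them $n\ge2$, and $C$ is a constant depending only on $k$.

\begin{theo}\label{theo:main}
Let $k\ge0$ and let $\sigma$ be transcendental. Every reconciled machine of depth at most $k$ that represents $\N_\sigma(k+3,n^C)$ on $\{0,1\}^n$ has size at least $2^{n/2}/n^C$.
\end{theo}

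\begin{theo}\label{theo:real}
Let $k\ge0$ and let $\sigma$ be analytic and non-polynomial on some interval. There is $r\le n^C$ with the following property. If $\X\subseteq\R^r$ contains $2^n$ points whose coordinates are jointly algebraically independent over $\Q$, then every reconciled machine of depth at most $k$ that represents $\N_\sigma(k+1,n^C)$ on $\X$ has size at least $2^{n/2}/n^C$.
\end{theo}

The hypothesis holds for $[0,1]^r$, and almost surely for $2^n$ independent samples from a density. Such a sample can also serve as a feature function on $\{0,1\}^n$. Reconciled machines on binary features therefore form an exponential hierarchy at every depth.

\begin{theo}\label{theo:adjacent}
Let $k\ge1$ and let $\sigma$ be tame, transcendental, and analytic outside a finite set. There are $g\in\N_\sigma(k+1,n^C)$ and $\epsilon>0$ such that every $\sigma$-network of depth at most $k$ and size at most $2^{n/3}/n^C$, with any real weights, differs from $g$ by at least $\epsilon$ somewhere on $\{0,1\}^n$.
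\end{theo}

Theorems~\ref{theo:main} and~\ref{theo:adjacent} do not cover ReLU or rational activations on the deep side. We leave those cases open.

The proofs have three parts. We construct a polynomial $P(v,u)$ that is hard at small depth even when all polynomials in $v$ alone and all polynomials in $u$ alone are free. The deep network computes $P(A_x,u)$, where $u$ is set by its weights and the values $A_x$ are algebraically independent, as in Theorem~\ref{theo:independent}. We then differentiate a supposed representation in $u$, as in Theorem~\ref{theo:mvm}. Its reconciling function can be chosen so that the derivatives depend on only $s^2\,\mathrm{poly}(n)$ numbers. Some $A_x$ is independent of those numbers, and that one input can be treated as a continuous variable $v$.

\subsection{Weighted Rank Analysis}

Fix integers $m,\Lambda\ge1$. A monomial has \textit{bidegree} $\ba=(a,b)$ if it has degree $a$ in the variables $v$ and degree $b$ in the variables $u$. Write $|\ba|=a+b$. For $0\le i<m$, define
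\begin{equation}\label{eq:bidegree}
\ba_{-1}=(1,0),\quad \ba_0=(0,1),\quad L_i=4\Lambda|\ba_i|,\quad \ba_{i+1}=\ba_{i-1}+L_i\ba_i .
\end{equation}
Put $d_i=|\ba_i|$, $(p,q)=\ba_m$ and $d=d_m$. Since $d_{i+1}\le5\Lambda d_i^2$, we have $d\le(5\Lambda)^{2^m}$. Let $M=C_0d^2$, where $C_0$ is a large absolute integer, and define
\begin{equation}\label{eq:hard}
P_{-1}=\sum_{j=1}^Mv_j,\qquad P_0=\sum_{j=1}^Mu_j,\qquad P_{i+1}=\sum_{j=1}^MP_{i-1}^{(j)}\,\big(P_i^{(j)}\big)^{L_i}.
\end{equation}
Here the superscripts denote copies, all on disjoint variables. The polynomial $P=P_m$ has bidegree $(p,q)$. It has $V\le(2M)^{m+1}$ variables, and we let $r$ be the number of $v$-variables.

The \textit{slope} of a bidegree is $\ell(a,b)=bp/q-a$, so $P$ has slope $0$. Let $\E$ be $\R[v,u]$ modulo the squares of the variables, and let $\E_\ba$ be its part of bidegree $\ba$. Let $\omega(\ba)$ be proportional to $e^{-\ell(\ba)}$, with $\sum_\ba\omega(\ba)\dim\E_\ba=1$. For $f$ bihomogeneous of bidegree $\bb$, define the \textit{weighted rank}
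\begin{equation}\label{eq:rho}
\rho(f)=\sum_\ba\sqrt{\omega(\ba)\,\omega(\ba+\bb)}\;\operatorname{rank}\big(f:\E_\ba\to\E_{\ba+\bb}\big),
\end{equation}
where $f$ acts by multiplication.

This is a weighted form of projected shifted partial derivatives \cite{KLSS14}. Choosing a slope that no small bidegree can balance is the idea of Limaye, Srinivasan and Tavenas \cite{LST21}, developed further in \cite{BDS22,AGKST23}. See \cite{O26} for a recent exponential bound at homogeneous depth five. Lemmas~\ref{lemma:hard} and~\ref{lemma:easy} also apply to ordinary circuits with inputs $v,u$, but we do not put that special case forward as a contribution. What we need is that the measure tolerates arbitrary preprocessing on both sides.

\begin{lemma}\label{lemma:rules}
On each bidegree, $\rho$ is subadditive, lower semicontinuous, and unchanged by nonzero scalar factors. Also $\rho(1)=1$. If $f,g$ are bihomogeneous and $g$ has slope $\gamma$, then $\rho(fg)\le e^{-|\gamma|/2}\rho(f)$. If they use disjoint variables, then $\rho(fg)=\rho(f)\rho(g)$. Unused variables do not affect $\rho$.
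\end{lemma}

\begin{lemma}\label{lemma:hard}
$\rho(P)\ge1/2$.
\end{lemma}

Next we describe the Taylor expansion of a machine formally. Take a machine graph of size at most $s$ and depth at most $k$. Give edge $j$ two polynomials $H_j\in\R[u]$ and $\alpha_j\in\R[v]$. Give hidden unit $\nu$ polynomials $\alpha_{\nu,0},\dots,\alpha_{\nu,q}\in\R[v]$. With $Y=1$ at the source, put
\begin{equation}\label{eq:formal}
Z_\nu=\sum_{j:\,\mu\to\nu}H_j\,\alpha_j\,Y_\mu,\qquad Y_\nu=\sum_{t=0}^q\alpha_{\nu,t}\,\big(Z_\nu-Z_\nu|_{u=0}\big)^t .
\end{equation}
We distinguish three cases. In each, certain entries of $\alpha$ are called \textit{frozen}.
\begin{itemize}
\item[(a)] $m=k+2$, and no entry is frozen.
\item[(b)] $m=k+1$, and the edge entries $\alpha_j$ are frozen.
\item[(c)] $m=k$, and the edge entries and the $\alpha_{\nu,t}$ of layer $1$ are frozen.
\end{itemize}

\begin{lemma}\label{lemma:easy}
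In each case, if the frozen entries are real constants, then the component of $Z_\out$ of bidegree $(p,q)$ has weighted rank at most $\big(2s(d+1)^7\big)^me^{-\Lambda}$.
\end{lemma}

\begin{lemma}\label{lemma:realize}
Let $\X$ be finite, and let $\sigma$ be analytic and non-polynomial on an interval. Suppose each coordinate of $x\mapsto A_x\in\R^r$ lies in the closure of $\N_\sigma(K,W)$, or is affine when $K=0$. Then, for every $u$, the function $x\mapsto P(A_x,u)$ lies in the closure of $\N_\sigma(K+m-1,Wd^{O(m)})$.
\end{lemma}

\subsection{Reconciling Function Analysis}

The next lemma passes from finitely many inputs to the formal setting \eqref{eq:formal}. Counting Taylor coefficients of a superposition goes back to Hilbert and Ostrowski \cite{O20}, and transcendence degree is a classical tool in algebraic complexity \cite{BCS97}. Here the reconciling function has far more than $2^n$ Taylor coefficients, so a direct count fails. Steps 2 and 3 below deal with this.

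For machines, the three cases carry the following assumptions.
\begin{itemize}
\item[(a)] The machines are arbitrary. Put $\Delta=0$.
\item[(b)] All $\kappa_j$ take rational values. Put $\Delta=0$.
\item[(c)] The machines are $\sigma$-networks on $\{0,1\}^n$, with $\sigma$ analytic outside a finite set. Consider the functions
\begin{equation}\label{eq:first}
(w,w_0)\mapsto\sigma^{(t)}(w^\top x+w_0),\qquad x\in\{0,1\}^n,\quad 0\le t\le q.
\end{equation}
Let $\Delta$ be the largest number of them that are algebraically independent over $\R$ on some nonempty open convex set where their arguments avoid the exceptional points.
\end{itemize}

\begin{lemma}\label{lemma:transfer}
There is a countable field $\K\subset\R$, equal to $\Q$ in cases (a) and (b) and depending only on $\sigma,n,q$ in case (c), with the following property. Let $\X$ be finite, and let the $r|\X|$ coordinates of $(A_x)_{x\in\X}$ be algebraically independent over $\K$. Take finitely many machines of depth at most $k$ and size at most $s$. Suppose that for every $u$ one of them represents $x\mapsto P(A_x,u)$. Then
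\begin{equation}\label{eq:alternative}
|\X|\le s^2(V+d+6)+s\Delta\qquad\text{or}\qquad s\ge\frac{e^{\Lambda/m}}{4(d+1)^7}.
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1: smooth pieces.} Split the domain of each activation into finitely many points and open intervals, so that it is $C^{s+d+2}$ on each interval. In case (c), use the intervals between the exceptional points. A \textit{pattern} assigns a piece to every pair $(x,\nu)$. If the piece is an interval, restrict $\tau_\nu$ to it for the input $x$. If it is a point, replace $\tau_\nu$ for the input $x$ by the constant function on $\R$ with the value taken at that point.

The modified machine is smooth on the open set $\Omega$ of those $\theta$ for which every activation is evaluated in its domain. Every output vector of an original machine is an output vector of a modified one. Hence finitely many closed sets cover the $u$-space, one for each machine and pattern. One of them contains a closed cube $B$ with nonempty interior. We keep that modified machine and call its output $F$.

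\textit{Step 2: choosing the reconciling function.} Consider the finite list of smooth functions of $(\theta,u)$
\[
\theta_j,\qquad z_\nu(x;\theta)\ \ (\nu\text{ hidden}),\qquad F(x;\theta)-P(A_x,u).
\]
Each involves at most one input $x$. Given $\epsilon>0$, confine each function $g$ of the list to a compact interval $I_g$. For the second kind, take $I_g$ inside the domain of the activation. For the third kind, take it inside $(-\epsilon,\epsilon)$. By compactness, finitely many $\theta$ give error less than $\epsilon/2$ for all $u\in B$. We can therefore choose the intervals so that the feasible set is nonempty for every $u\in B$, and stays so under small changes of the endpoints. The feasible set is a compact subset of $\Omega$: it is bounded, and induction over the layers shows that it is closed.

Let $\theta(u)$ minimize a linear form $c^\top\theta$ on this set. Choose it definably in $u$, $c$ and the endpoints. For a sublist $J$ and a choice of endpoints $\beta_g$ of the $I_g$, consider the Lagrange system
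\begin{equation}\label{eq:lagrange}
\sum_{g\in J}\lambda_g\nabla_\theta\,g(\theta,u)=c,\qquad g(\theta,u)=\beta_g\quad(g\in J).
\end{equation}
We use the genericity argument of \cite{SR79}. For fixed $u$, apply Sard's theorem to $\theta\mapsto(g)_{g\in J}$, and to the left side of \eqref{eq:lagrange} as a map of $(\theta,\lambda)$. By Fubini's theorem, we can fix $c$ and the endpoints so that, for almost every $u$, all the right sides are regular values. For such $u$, the constraints active at $\theta(u)$ have independent gradients. They form a sublist $J$ with $|J|\le s$. Moreover, \eqref{eq:lagrange} holds for a unique $\lambda$, and its Jacobian in $(\theta,\lambda)$ is invertible.

All these conditions are definable. So near almost every $u$ they hold throughout a neighborhood, the active endpoints are constant, and $\theta(u)$ is continuous. There $\theta(u)$ is the smooth implicit solution of \eqref{eq:lagrange}.

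\textit{Step 3: few numbers determine its derivatives.} Carry out Step 2 for $\epsilon=1/i$. The errors $F(x;\theta(u))-P(A_x,u)$ belong to one definable family. By Lemma~\ref{lemma:derivative}, choose points $u_i$ as above at which their derivatives of order $q$ tend to $0$. Pass to a subsequence on which $J$ is constant. Let $H^i$ be the Taylor polynomial of degree $q$ of $\theta(u_i+u)$.

The constraints in $J$ involve at most $s$ inputs. By implicit differentiation and the chain rule, the coefficients of $H^i$ are fixed rational functions over $\Q$ of the following numbers:
\begin{itemize}
\item $u_i$, $\theta(u_i)$ and $\lambda$;
\item for each of those inputs $x$, the vector $A_x$, the values $\kappa_j(x)$, and the derivatives of orders $0,\dots,q+1$ of each activation at $z_\nu(x;\theta(u_i))$.
\end{itemize}
The denominators are powers of the nonzero Jacobian determinant. There are at most $s$ hidden units, so the list has at most $s^2(V+d+5)$ entries.

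For a real vector $\alpha$, let $\Phi(\alpha,H)$ be the part of $Z_\out$ in \eqref{eq:formal} that is homogeneous of degree $q$ in $u$. Its coefficients are integer polynomials in $\alpha$ and the coefficients of $H$. For any $x\in\X$, let $\alpha^i(x)$ consist of the values $\kappa_j(x)$ and the Taylor coefficients of the activations at $z_\nu(x;\theta(u_i))$. With these data, \eqref{eq:formal} expands $F(x;\theta(u_i+u))$ to order $q$. The part of degree $q$ of $P(A_x,u_i+u)$ is $P(A_x,u)$. Hence, in the maximum norm on coefficients,
\begin{equation}\label{eq:jet}
\big\|\Phi(\alpha^i(x),H^i)-P(A_x,\cdot)\big\|\le\epsilon_i\quad\text{for all }x\in\X,\qquad\text{where }\epsilon_i\to0 .
\end{equation}
Append $\epsilon_i$ to the list, and call the resulting list $\xi^i$.

In case (c) we must also count the frozen entries of layer $1$. For a fixed pattern, the entries of one unit, over all $x$, are analytic functions of its weights and bias on an open convex polyhedron. Each is a constant or a multiple of a function \eqref{eq:first}. So any $\Delta+1$ of them satisfy a nonzero real polynomial relation. Fix one relation for each of the finitely many single-unit patterns and subsets of entries. Let $\K$ be the field generated by their coefficients.

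\textit{Step 4: one input becomes a variable.} Put $T=s^2(V+d+6)+s\Delta$, and assume $|\X|>T$. Regard sequences indexed by $i$ as elements of a nonprincipal ultrapower $\R^*$ of $\R$. Let $\mathbb L\subset\R^*$ be generated over $\K$ by $\xi$ and the frozen entries of all the $\alpha(x)$. It contains the coefficients of $H$. By Step 3, its transcendence degree over $\K$ is at most $T$.

Let $\mathbb L_0\subset\R$ be the field of standard parts of the finite elements of $\mathbb L$. Polynomial relations over $\K$ pass to standard parts, so $\mathbb L_0$ also has transcendence degree at most $T$ over $\K$. The coordinates of all the $A_x$ thus have transcendence degree at least $r|\X|-T>(r-1)|\X|$ over $\mathbb L_0$. It follows that, for some $x$, the $r$ coordinates of $A_x$ are algebraically independent over $\mathbb L_0$. Fix this $x$.

Consider the following statement about $A\in(\R^*)^r$, in which $\epsilon$ is the class of $(\epsilon_i)$:
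\begin{equation}\label{eq:statement}
\text{some $\alpha$ with the same frozen entries as $\alpha(x)$ has }\|\Phi(\alpha,H)-P(A,\cdot)\|\le\epsilon .
\end{equation}
By \eqref{eq:jet}, it holds at $A_x$. By Tarski's quantifier elimination, its truth is determined by the signs of finitely many nonzero polynomials in $\mathbb L[A]$. Divide each of them by a coefficient of largest absolute value. Its standard part is then a nonzero polynomial over $\mathbb L_0$, which cannot vanish at $A_x$. All the signs are therefore constant on a cube $B'$ around $A_x$ of positive \emph{real} side length, including its points over $\R^*$. So \eqref{eq:statement} holds throughout $B'$. By {\L}o\'s's theorem, for infinitely many $i$ it holds at every real $A\in B'$, with $\alpha^i(x),H^i,\epsilon_i$ in place of $\alpha(x),H,\epsilon$.

\textit{Step 5: comparing ranks.} For these $i$, choose witnesses $\hat\alpha^i(A)$ from one semialgebraic family. Apply Lemma~\ref{lemma:derivative} to the coefficients of $\Phi(\hat\alpha^i(A),H^i)-P(A,\cdot)$. We obtain points $A^i\in B'$ near which $\hat\alpha^i$ is $C^p$, and at which the derivatives of order $p$ of these coefficients tend to $0$.

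Insert $H^i$ and the Taylor polynomials of degree $p$ of $\hat\alpha^i(A^i+v)$ into \eqref{eq:formal}. The frozen entries are constants. The component of $P(A^i+v,u)$ of bidegree $(p,q)$ is $P(v,u)$, so that component of $Z_\out$ tends to $P$. Lower semicontinuity and Lemmas~\ref{lemma:hard} and~\ref{lemma:easy} give $1/2\le(2s(d+1)^7)^me^{-\Lambda}$. This implies the second inequality in \eqref{eq:alternative}.
\end{proof}

\subsection{Analysis of the Advantage of Depth}

We always take $\Lambda=mn$ with $m\le k+2$. Then $d$ and $V$ are bounded by a power of $n$ that depends only on $k$, and the second alternative in \eqref{eq:alternative} gives $s\ge e^n/\mathrm{poly}(n)$. Note also that, on a finite set, the functions represented by at least one of finitely many machines form a closed set.

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Take $m=k+2$. By Theorem~\ref{theo:independent} and $(\ast)$, $r$ copies of \eqref{eq:phi} give vectors $A_x$ whose $r2^n$ coordinates are algebraically independent over $\Q$. By Lemma~\ref{lemma:realize} with $K=2$, each function $x\mapsto P(A_x,u)$ lies in the closure of $\N_\sigma(k+3,n^C)$. The machine therefore represents all of them. Lemma~\ref{lemma:transfer}(a) gives $s\ge2^{n/2}/n^C$.
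\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:real}]
Take $m=k+2$, restrict to the $2^n$ given points, and put $A_x=x$. Apply Lemma~\ref{lemma:realize} with $K=0$, and then Lemma~\ref{lemma:transfer}(a).
\end{proof}

For adjacent depths, we must know in which layer independent values first appear. A first layer of sigmoids yields few, since on binary inputs it is rational in the exponentials of its weights (see \cite{LRWW26}). The next proof handles both possibilities without having to decide between them.

\begin{proof}[Proof of Theorem~\ref{theo:adjacent}]
There are finitely many $\sigma$-network architectures of depth at most $k$ and size at most $s$. Suppose each member of $\N_\sigma(k+1,n^C)$ is represented by one of them. It suffices to deduce $s\ge2^{n/3}/\mathrm{poly}(n)$, with a polynomial that does not depend on $C$. Let $q$, $\Delta$ and $\K$ be those of case (c), where $m=k$.

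Suppose first that $\Delta\le2^{2n/3}$. Use Theorem~\ref{theo:independent} and $(\ast)$ to obtain $A_x$ independent over $\K$. With $K=2$ and $m=k$, Lemma~\ref{lemma:realize} uses $k+1$ hidden layers. Lemma~\ref{lemma:transfer}(c) gives $2^n\le s^2\,\mathrm{poly}(n)+s2^{2n/3}$ or $s\ge e^n/\mathrm{poly}(n)$. Either is enough.

Suppose next that $\Delta>2^{2n/3}$. At least $2^{2n/3}/(q+1)$ of the independent functions \eqref{eq:first} share one value of $t$. Restrict to the corresponding set $\X$ of inputs, and now take $m=k+1$. By $(\ast)$, $r$ copies of $\sigma^{(t)}(w^\top x+w_0)$ give $A_x$, for $x\in\X$, that are independent over $\Q$. On $\X$, each copy is a limit of finite differences of $t+1$ neurons. With $K=1$, Lemma~\ref{lemma:realize} again uses $k+1$ hidden layers. Lemma~\ref{lemma:transfer}(b) gives $2^{2n/3}\le s^2\,\mathrm{poly}(n)$ or $s\ge e^n/\mathrm{poly}(n)$.
\end{proof}

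\section{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lemma:derivative}}: Extend $\partial_1E_i$ by zero at the points near which $E_i$ is not $C^1$. These derivatives again belong to one definable family, so by induction it suffices to treat $\partial_1$. Fix $\epsilon,\eta>0$. Consider the points near which $E_i$ is $C^1$ and at which $|E_i|\le\epsilon$ and $|\partial_1E_i|\ge\eta$. On a line parallel to the first axis, they form a bounded number of intervals and points, uniformly in the line, $i$, $\epsilon$ and $\eta$. The derivative has constant sign on each interval, so each has length at most $2\epsilon/\eta$. By Fubini's theorem,
\[
\operatorname{vol}\{|\partial_1E_i|\ge\eta\}\le\operatorname{vol}\{|E_i|>\epsilon\}+O(\epsilon/\eta).
\]
Let $i\to\infty$ and then $\epsilon\to0$. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lemma:rules}}: The first assertions follow from the same properties of matrix rank and from the normalization of $\omega$. Let $g$ have bidegree $\bb$. Multiplication by $f$ commutes with multiplication by $g$. So the rank of $fg$ on $\E_\ba$ is at most the rank of $f$ on $\E_\ba$, and also at most the rank of $f$ on $\E_{\ba+\bb}$. In \eqref{eq:rho}, the first bound gives $\rho(fg)\le e^{-\gamma/2}\rho(f)$. The second, after shifting the index, gives $\rho(fg)\le e^{\gamma/2}\rho(f)$.

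For disjoint sets of variables, $\E$ is the tensor product of the two smaller algebras, and the weights multiply. The map $fg$ is a direct sum of tensor products of the blocks of $f$ and $g$, so the weighted ranks multiply. Taking $g=1$ shows that unused variables do not matter. \qed

\medskip
The next two proofs use elementary facts about the continued fraction \eqref{eq:bidegree}. Put $\delta_i=(-1)^i\ell(\ba_i)$. Then $\delta_{i-1}=L_i\delta_i+\delta_{i+1}$, with $\delta_m=0$ and $\delta_{-1}=1$. Working backwards from $i=m-1$ gives
\begin{equation}\label{eq:delta}
1=\delta_{-1}>\delta_0>\dots>\delta_m=0,\qquad L_i\delta_i\le1 .
\end{equation}
The quantity $d_i\delta_{i-1}+d_{i-1}\delta_i$ does not depend on $i$, and is at least $1$ for $i=0$. Hence $\delta_{i-1}\ge1/(2d_i)$.

Let $1\le i\le m$. The vectors $\ba_{i-1},\ba_i$ form a basis of $\mathbb Z^2$. If $\ba=c\,\ba_{i-1}+c'\ba_i$ and $0<|\ba|<d_i$, then $c\ne0$ and $cc'\le0$. Thus $|\ell(\ba)|=|c|\delta_{i-1}+|c'|\delta_i\ge1/(2d_i)$. Put $\eta_i=1/(4d_i^2)$. We obtain
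\begin{equation}\label{eq:slope}
|\ell(\ba)|/2\ge\eta_i|\ba|\qquad\text{if $|\ba|<d_i$ or $\ba$ lies on a coordinate axis},
\end{equation}
where the case of an axis follows by scaling a unit vector. Finally, $\eta_id_{i+1}\ge\Lambda$ for $i<m$.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lemma:hard}}: We first show that sums of copies amplify weighted rank. Let $f$ be nonconstant and bihomogeneous, with slope $\gamma\in[-1,1]$ and $\rho(f)\ge1/12$. Let $g$ be the sum of $M$ copies of $f$ on disjoint variables. We claim that
\begin{equation}\label{eq:amplify}
\rho(g^t)\ge\tfrac12e^{-t|\gamma|/2}\qquad(1\le t\le d).
\end{equation}

Multiplication by $f$ on the algebra of its own variables is graded and nilpotent, so it has a bihomogeneous Jordan basis. Give the vectors of a chain of length $L$ the \textit{heights} $-(L-1),-(L-3),\dots,L-1$, so that $f$ raises height by $2$. The weights $\omega$ define a probability distribution on the basis. For $M$ copies, the tensor basis has the product distribution. Let $h$ be the sum of the $M$ heights.

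On a tensor product of chains, $g$ acts as multiplication by $\zeta_1+\dots+\zeta_M$ on an algebra $\R[\zeta]/(\zeta_1^{l_1},\dots,\zeta_M^{l_M})$. The strong Lefschetz property of these algebras \cite{St80,W87} says that $g^j$ maps the part of height $-j$ bijectively onto the part of height $j$. Thus $g^t$ is injective on each height at most $-t$, and is surjective onto each height greater than $t$. This determines the rank of every block of $g^t$. Summing over all products of chains,
\begin{equation}\label{eq:height}
\rho(g^t)=e^{-t\gamma/2}\Pr[h\le-t]+e^{t\gamma/2}\Pr[h>t]\ \ge\ e^{-t|\gamma|/2}\Pr[|h|>t].
\end{equation}

Apply the equality to one copy with $t=1$. It shows that the chains of length at least $2$ have total probability at least $e^{-1/2}/12>1/20$. Split each chain into consecutive pairs, leaving at most one vector unpaired. Neighboring probabilities differ by a factor of at most $e$, so the paired vectors have total probability at least $1/80$.

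For each of the $M$ copies, reveal which pair or unpaired vector was drawn. If $C_0$ is large, then with probability at least $3/4$ there are at least $M/100$ pairs. Given what was revealed, $h$ is a constant plus twice a binomial variable, with one trial per pair and success probability $1/(1+e^{\gamma})\in[1/4,3/4]$. Each of its values then has probability $O(M^{-1/2})$. Hence $\Pr[|h|\le d]\le1/4+O(d/\sqrt M)\le1/2$ for large $C_0$. With \eqref{eq:height}, this proves \eqref{eq:amplify}.

We now show by induction that $\rho(P_i^t)\ge\frac12e^{-t\delta_i/2}$ for $1\le t\le d$. A single variable of slope $\gamma\in[-1,1]$ has weighted rank $1/(2\cosh(\gamma/2))>1/12$, so \eqref{eq:amplify} covers $i=-1,0$. For the inductive step, $L_i\le d$, and Lemma~\ref{lemma:rules} and \eqref{eq:delta} give
\[
\rho\big(P_{i-1}P_i^{L_i}\big)\ge\tfrac14e^{-(\delta_{i-1}+L_i\delta_i)/2}\ge\frac1{4e}>\frac1{12}.
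\]
So \eqref{eq:amplify} applies to $P_{i+1}$. The case $i=m$, $t=1$ is the lemma. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lemma:easy}}: If $m=1$, then we are in case (b) with $k=0$ or case (c) with $k=1$. In both, $Z_\out\in\R[u]$ and the component is zero. Assume $m\ge2$.

Write $G_\ba$ for the component of a polynomial $G$ of bidegree $\ba$. Let $\|G\|_i$ be the least number such that
\[
\rho(G_\ba)\le\|G\|_i\max\big(e^{-\eta_i|\ba|},e^{-\Lambda}\big)\qquad\text{whenever }|\ba|\le d .
\]
This quantity is subadditive and nonincreasing in $i$. Deleting components does not increase it, and $\|1\|_i=1$. We need two further properties.

First, if $g$ lies in $\R[v]$ or in $\R[u]$, then
\begin{equation}\label{eq:pure}
\|gG\|_i\le(d+1)\|G\|_i .
\end{equation}
Indeed, $(gG)_\ba$ is a sum of at most $d+1$ products $g_\bb G_{\ba-\bb}$ with $\bb$ on an axis. By Lemma~\ref{lemma:rules} and \eqref{eq:slope}, each has weighted rank at most $e^{-\eta_i|\bb|}\rho(G_{\ba-\bb})$.

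Second, for $1\le i<m$ and $0\le t\le d$,
\begin{equation}\label{eq:layer}
\|G^t\|_{i+1}\le(d+1)^3\big(1+\|G\|_i\big).
\end{equation}
To see this, write $G=G_-+G_++G_*$. Here $G_*$ collects the components of total degree at least $d_{i+1}$. Of the others, $G_-$ collects those of negative slope and $G_+$ the rest. For some polynomial $S$,
\[
G^t=\sum_{j=0}^t\binom tjG_-^j\,G_+^{t-j}+G_*S .
\]
By \eqref{eq:slope} and the linearity of $\ell$, every bidegree $\bb$ occurring in a power of $G_+$ satisfies $\ell(\bb)/2\ge\eta_{i+1}|\bb|$. Every one occurring in a power of $G_-$ satisfies $-\ell(\bb)/2\ge\eta_{i+1}|\bb|$. The component of bidegree $\ba$ of the binomial sum consists of at most $(d+1)^3$ products of two such components. By Lemma~\ref{lemma:rules}, each product has weighted rank at most $e^{-\eta_{i+1}|\ba|}$.

The component $(G_*S)_\ba$ consists of at most $(d+1)^2$ products. Each has a factor $G_\bb$ with $d_{i+1}\le|\bb|\le d$. Since $\eta_id_{i+1}\ge\Lambda$, each has weighted rank at most $\|G\|_ie^{-\Lambda}$. This proves \eqref{eq:layer}.

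Now put $R=2s(d+1)^7$ and $i_0=k+2-m$, so that $i_0$ is $0$, $1$ or $2$ in cases (a), (b) or (c). Every hidden unit in a layer at most $i_0$ has $Z_\nu\in\R[u]$. By \eqref{eq:pure}, all nodes in these layers, including the source, have $\|Y_\nu\|_1\le(d+1)^3\le R$.

Suppose all predecessors of $\nu$ have $\|Y_\mu\|_i\le R^i$. Then \eqref{eq:pure} gives $\|Z_\nu\|_i\le s(d+1)^2R^i$. If $\nu$ is hidden, \eqref{eq:pure} and \eqref{eq:layer} give
\[
\|Y_\nu\|_{i+1}\le(d+1)^5\big(1+s(d+1)^2R^i\big)\le R^{i+1}.
\]
There are at most $k-i_0=m-2$ further hidden layers. Hence every hidden unit has $\|Y_\nu\|_{m-1}\le R^{m-1}$, and $\|Z_\out\|_{m-1}\le R^m$. Since $\eta_{m-1}d\ge\Lambda$, the lemma follows. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lemma:realize}}: For fixed $u$, the polynomials $P_{-1}$, $P_0$ and $P_1$ are affine in $v$. At $v=A_x$, they are therefore limits of networks with $K$ hidden layers and width at most $M^2W$.

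By interpolation in $j$, the product $fg^L$ is a fixed linear combination of the powers $(g+jf)^{L+1}$, $0\le j\le L+1$. By \eqref{eq:power}, one additional layer of $(L+2)^2$ neurons approximates it uniformly for bounded $f$ and $g$. The case $t=1$ of \eqref{eq:power} carries a value through a layer with two neurons, which lets us bring $P_{i-1}$ to the depth of $P_i$.

So for each $i\ge1$, passing from $P_i$ to $P_{i+1}$ in \eqref{eq:hard} adds one hidden layer and multiplies the width by $O(Md^2)$. Since $\X$ is finite, all intermediate values are bounded, and the approximations can be composed. \qed

\end{document}
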